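# Sharp detection of serial correlation in non-stationary functional time series, and a duality between lags and time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much serial correlation a white noise test can detect in a single non-stationary functional time series of length $n$. The autocovariances may be spread over $s$ lags and may change every $h$ observations, where $h$ and $s$ range over all powers of $n$ with exponents in $(0,1)$. Local stationarity is not assumed. The detection boundary for the time-averaged sum of squared autocovariances has order $\sqrt{s/(nh)}$, even when there are far more unknown autocovariances than observations. We find the exact minimax power against Gaussian alternatives both for $s/h\to0$ and for $s/h\to\infty$. The two constants differ, and the second is determined by the smallest positive definite majorant of the indicator of a rectangle. The cause is a duality: rapidly changing correlation at long lags can be statistically indistinguishable from slowly changing correlation at short lags. The minimax power is attained, to any prescribed accuracy, by a self-normalized portmanteau statistic. This statistic is asymptotically standard normal for dependent, heteroscedastic white noise with an unknown trend.

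## 1 Introduction

Load curves, pollution profiles and intraday returns are commonly modelled as time series of random functions. Over long periods their mean, variability and serial dependence all tend to change. A basic step in the analysis is to decide whether anything other than white noise remains once the trend has been removed.

For stationary series this problem is well understood. Hong (1996) and Shao (2011) study portmanteau tests with a growing number of lags. Ermakov (1994) finds the exact minimax power for scalar Gaussian series, and Guay et al. (2013) construct an adaptive rate-optimal test. Tests for functional data are given by Kokoszka et al. (2017), Characiejus and Rice (2020) and Chang et al. (2026).

For non-stationary data, Bücher et al. (2023) test a fixed number of lags and Bastian (2024) tests for relevant deviations. The closest work is that of Bai et al. (2025). They treat locally stationary functional series with an unknown trend and an increasing number of lags, using a banded $U$-statistic of lagged products and a bootstrap.

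To our knowledge, three questions have remained open. First, how weak may time-varying correlation be and still be detectable? Bai et al. (2025) prove consistency against fixed alternatives, with $o(n^{1/22})$ lags. Second, is local stationarity needed? It requires the autocovariances to be nearly constant over the range of dependence, which becomes restrictive as the number of lags grows. Third, does a rejection show that the lags entering the statistic are correlated?

In this paper we answer these questions. Suppose that the autocovariances occupy $s$ lags and vary on a time scale of $h$ observations. Let $\rho^2$ be the time average of the sum of their squared norms. If
$$\rho^2=\lambda\gamma\sqrt{2s/(nh)},$$
where $\gamma$ is an explicit scale factor, then the limiting minimax power at level $\alpha$ is
$$\Phi\big(\lambda/\sqrt\kappa-z_{1-\alpha}\big),\qquad 
\kappa=\begin{cases}1,& s/h\to0,\\ \kappa_*,& s/h\to\infty.\end{cases}\tag{1.1}$$
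Here $\kappa_*>1$ is a universal constant.

In signal processing the two cases are called underspread and overspread, and the boundary between them is the classical limit for identifying a time-varying linear system (Kozek and Pfander, 2005; Matz and Hlawatsch, 2006). By (1.1), testing remains possible far beyond this limit. One can detect vanishing correlation described by almost $n^2$ parameters from $n$ observations.

The answer to the third question is negative. We construct two families of Gaussian series. One is correlated only at short lags, and the other only at much longer lags. Both are detected with power arbitrarily close to one, yet no procedure can tell them apart. The same duality produces the constant $\kappa_*$.

The main technical ingredient is an exact second moment asymptotic for mixtures of Gaussian laws whose covariances vary on two scales. We use the mixture method (Ingster and Suslina, 2003). Here, however, the quadratic term of the log-determinant does not vanish in the limit, and it exchanges the roles of lag and time.

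## 2 Test for white noise in non-stationary functional time series

### 2.1 Non-stationary functional time series

Let $\mathbb H$ be a real separable Hilbert space with norm $|\cdot|$, for example a space of vector-valued square integrable functions. We identify $\mathbb H\otimes\mathbb H$ with the Hilbert–Schmidt operators. The Hilbert–Schmidt, trace and operator norms are $|\cdot|_F$, $|\cdot|_{\rm tr}$ and $|\cdot|_{\rm op}$, and $\preceq$ is the positive semidefinite order. Put $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$.

We observe a triangular array
$$X_i=m(i/n)+\epsilon_i\in\mathbb H,\qquad i=1,\dots,n,\tag{2.1}$$
with unknown trend $m$ and centered errors. Let $C_{il}=\mathbb E(\epsilon_i\otimes\epsilon_l)$ and $\Gamma_i=C_{ii}$. We write $C=(C_{il})$ for the covariance operator on $\mathbb H^n$ and $D$ for its block diagonal part. The white noise hypothesis is
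$$H_0:\ C_{il}=0\quad\text{for all } i\ne l.$$

We measure the correlation at the first $s$ lags that varies on time scales of at least $h$ by
$$\rho_{h,s}^2=\frac1n\sum_{k=1}^s\int_{|\theta|\le 1/(2h)}\Big|\sum_{i=1}^{n-k}C_{i,i+k}\,\mathbf e(i\theta)\Big|_F^2\,d\theta .\tag{2.2}$$
By Parseval's identity, $\rho_{1,s}^2=n^{-1}\sum_{k\le s}\sum_i|C_{i,i+k}|_F^2$. Extend $C_{il}$ by zero outside $\{1,\dots,n\}^2$. Then the smoothness condition
$$\frac1n\sum_{k\le s}\sum_i|C_{i+1,i+1+k}-C_{i,i+k}|_F^2\le h^{-2}\rho_{1,s}^2$$
implies $\rho_{h,s}^2\ge\frac34\rho_{1,s}^2$.

Throughout, $h$ and $s$ are integers depending on $n$ such that, for some fixed $\varsigma>0$,
$$n^{\varsigma}\le \ell:=\min(h,s)\le L:=\max(h,s)\le n^{1-\varsigma}.\tag{2.3}$$
To describe the alternatives, fix nonzero covariance operators $\Gamma(t)$, $t\in[0,1]$, continuous in trace norm. They are unknown to the statistician, and their eigenspaces may change with $t$. Put $\gamma^2=\int_0^1|\Gamma(t)|_F^4\,dt$.

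**Definition 2.1.** The class $\mathcal A_n(h,s,\lambda,K)$ consists of the laws of (2.1) with jointly Gaussian errors, $\Gamma_i=\Gamma(i/n)$, a twice continuously differentiable trend with $\sup|m''|\le K$, and
$$C\preceq KD,\qquad \frac1n\sum_{i<l}|C_{il}|_{\rm tr}^2\le K\rho_{h,s}^2,\qquad \rho_{h,s}^2\ge\lambda\gamma\sqrt{\frac{2s}{nh}}.\tag{2.4}$$

The first condition is the non-stationary form of a bounded spectral density. The second says that a fixed fraction of the total correlation lies in the range described by $h$ and $s$. The third defines the signal strength $\lambda$.

We write $P_0$ for the law with $m=0$ and independent errors $\epsilon_i\sim N(0,\Gamma(i/n))$.

### 2.2 Testing procedure

Divide $\{1,\dots,n\}$ into $N\asymp n^{1/5}$ blocks whose lengths have order $b=n^{4/5}$. Fit a linear function of time on each block by least squares, and let $\hat\epsilon_i$ be the residuals.

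A *kernel* is a compactly supported Lipschitz function $w:\mathbb R^2\to\mathbb R$ that is even in each argument. Let $M=3\lceil\log^2n\rceil$ and
$$\mathcal I=\{(i,j,k):\ i,k\ge1,\ j>M,\ |j-k|>M,\ i+j+k\le n\}.$$
For $x\in\mathbb H^n$ define
$$U_{ijk}(x)=w\Big(\frac jh,\frac ks\Big)\langle x_i,x_{i+j}\rangle\langle x_{i+k},x_{i+j+k}\rangle,$$
$$T(x)=\sum_{\mathcal I}U_{ijk}(x),\qquad V(x)=\sum_{\mathcal I}U_{ijk}(x)^2 .$$
With the convention $0/0=0$, we reject $H_0$ if
$$Q_n=Q_n(h,s)=T(\hat\epsilon)\big/\sqrt{V(\hat\epsilon)}>z_{1-\alpha}.\tag{2.5}$$

The summand compares two products of lag $k$ that are $j$ time units apart. Its form, and the omission of small $j$, are taken from Bai et al. (2025), whose statistic corresponds to $h\asymp s$. They maximize over time and over the functional argument, whereas we integrate.

The choice of kernel is essential. Define the partial Fourier transforms
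$$\mathcal F_1w(\nu,y)=\int w(x,y)\mathbf e(\nu x)\,dx,\qquad \mathcal F_2w(x,\omega)=\int w(x,y)\mathbf e(\omega y)\,dy,$$
and let $\Omega=[-\frac12,\frac12]\times[-1,1]$. Consider the conditions
$$\mathcal F_1w\ge\mathbf 1_\Omega,\qquad \mathcal F_2w\ge0.\tag{2.6}$$
If $s/h\to0$, we call a kernel *admissible* when it satisfies the first condition. If $s/h\to\infty$, we require both.

**Remark 2.1.** The set $\{i,i+j,i+k,i+j+k\}$ is symmetric in $j$ and $k$. Hence $T$ also responds to correlation at lags of order $h$ that varies on the time scale $s$. When $s\gg h$, this second response is amplified by the factor $s/h$. The condition $\mathcal F_2w\ge0$ prevents it from cancelling the first. The symmetry is related to the self-transform property of the radar ambiguity function (Price and Hofstetter, 1965).

## 3 Main results

Under the null hypothesis we need neither Gaussianity, independence nor local stationarity.

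**Assumption 3.1.**

1. $\epsilon_i=H_{i,n}(\eta_i,\eta_{i-1},\dots)$ for i.i.d. random elements $\eta_i$, and $\sup_{i,n}\|\epsilon_i\|_q<\infty$ for every $q$.
2. For some $\chi\in(0,1)$, $\sup_{i,n}\|\epsilon_i-\mathbb E(\epsilon_i\mid\eta_i,\dots,\eta_{i-j})\|_2=O(\chi^j)$.
3. The trend is twice continuously differentiable, with $\sup|m''|=O(1)$.
4. For some $c>0$, $\operatorname{tr}(\Gamma_i\Gamma_l)\ge c$ whenever $|i-l|\le cn$.

The last condition only prevents degeneracy. In particular, $\Gamma_i$ may jump at every time point.

**Theorem 3.1.** *Suppose that Assumption 3.1 and (2.3) hold, that $\ell/L\to0$, and that $w\ne0$ is a kernel. Under $H_0$, $Q_n$ converges in distribution to $N(0,1)$.*

Next we consider the power. The norm and inner product of functions on $\mathbb R^2$ are those of $L^2$.

**Theorem 3.2.** *Suppose that (2.3) holds, that $s/h\to0$ or $s/h\to\infty$, and that $w$ is admissible. For all $\lambda,K>0$ and $\alpha\in(0,1)$,*
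$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal A_n(h,s,\lambda,K)}P(Q_n>z_{1-\alpha})\ \ge\ \Phi\big(\sqrt2\,\lambda/\|w\|-z_{1-\alpha}\big).$$

Writing $\widehat W$ for the Fourier transform on $\mathbb R^2$, define
$$\kappa_*=\tfrac12\inf\big\{\|W\|^2:\ W\in L^2(\mathbb R^2),\ W\ge\mathbf 1_\Omega,\ \widehat W\ge0\big\}.\tag{3.1}$$
Without the constraint $\widehat W\ge0$ the right-hand side would equal $1$. Lemma A.3 shows that $1.12<\kappa_*\le\pi e/2$.

Our main result is that Theorem 3.2 cannot be improved, even by a statistician who knows $P_0$.

**Theorem 3.3.** *Suppose that (2.3) holds and that $s/h\to0$ or $s/h\to\infty$. Let $\kappa$ be as in (1.1).*

*(i) The infimum of $\|w\|^2/2$ over admissible kernels equals $\kappa$.*

*(ii) For all $\lambda,\delta>0$ and $\alpha\in(0,1)$ there is $K$ such that every sequence of tests $\varphi_n$ with $\limsup\mathbb E_{P_0}\varphi_n\le\alpha$ satisfies*
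$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal A_n(h,s,\lambda,K)}\mathbb E_P\varphi_n\ \le\ \Phi\big(\lambda/\sqrt\kappa-z_{1-\alpha}\big)+\delta .$$

Thus (1.1) is the limit of the minimax power as $n\to\infty$ and then $K\to\infty$. The change in the constant comes from the following duality.

**Theorem 3.4.** *Let $n^\varsigma\le\ell\le L\le n^{1-\varsigma}$ and $\ell/L\to0$, and fix $\lambda,\delta>0$. There are constants $K,c>0$ and, for all large $n$, probability distributions $\pi_n$ on $\mathcal A_n(L,\ell,\lambda,K)$ and $\pi_n'$ on $\mathcal A_n(\ell,L,\lambda,K)$ with these properties:*

*(i) under $\pi_n$, $C_{i,i+k}=0$ for all $i$ and all $k\ge\ell$;*

*(ii) under $\pi_n'$, $C_{i,i+k}=0$ for all $i$ and all $1\le k\le cL$;*

*(iii) the mixtures $\int P\,d\pi_n(P)$ and $\int P\,d\pi_n'(P)$ are within total variation distance $\delta$.*

**Remark 3.1.** Take $\lambda$ large and $\delta$ small. By Theorem 3.2, the test based on $Q_n(L,\ell)$ rejects with probability close to one under $\pi_n$. It therefore does so under $\pi_n'$ as well, although all $O(\ell)$ autocovariances that it is designed to examine are zero.

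No other test avoids this. A test of "no correlation up to lag $\ell$" that is valid against long-lag correlation of this kind has trivial worst-case power at every fixed multiple of the white noise boundary.

A finite-dimensional relative is the multivariate $t$ law. It is a normal mixture both over inverse Wishart covariances and over multiples of the identity (Dickey, 1967).

**Remark 3.2.** Our power results concern Gaussian errors. We do not know a closed form for $\kappa_*$. For $s\asymp h$, the next section determines the order of the boundary but not its constant.

## 4 An extension to unknown and comparable scales

In practice $h$ and $s$ are unknown. Fix a kernel satisfying both conditions in (2.6). Let $\mathcal D_n$ be the set of powers of two in $[n^{\varsigma/2},n^{1-\varsigma/2}]$, and reject $H_0$ if
$$\max_{h',s'\in\mathcal D_n}Q_n(h',s')>4\sqrt{\log\log n}.\tag{4.1}$$

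**Theorem 4.1.** *Suppose that (2.3) holds, with no condition on $s/h$.*

*(i) Under Assumption 3.1 and $H_0$, the rejection probability of (4.1) tends to $0$. If $\lambda_n/\sqrt{\log\log n}\to\infty$, it tends to $1$ uniformly over $\mathcal A_n(h,s,\lambda_n,K)$, for every $K$.*

*(ii) If $\lambda_n\to\infty$, some test of the form (2.5) has asymptotic level $\alpha$ and is uniformly consistent over $\mathcal A_n(h,s,\lambda_n,K)$, for every $K$.*

*(iii) There is $K$ such that, if $\lambda_n\to0$, no test of asymptotic level $\alpha$ under $P_0$ has limiting worst-case power above $\alpha$ over $\mathcal A_n(h,s,\lambda_n,K)$.*

# Appendix

Appendix A contains preliminary results. Theorems 3.1 and 3.2 are proved in Appendices B and C. Appendix D contains the second moment calculation and the proofs of Theorems 3.3 and 3.4. Theorem 4.1 is proved in Appendix E.

## A Preliminaries

Put $v=\sqrt{nhs}$, so that $v\le n^{3/2}$ and $L/v\le n^{-\varsigma}$. There are $O(v^2)$ triples in $\mathcal I$ with nonzero weight. Any three of the four positions $i,i+j,i+k,i+j+k$ determine the fourth.

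The symbol $\lesssim$ hides a constant and a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. Under Assumption 3.1, let
$$\check\epsilon_i=\mathbb E(\epsilon_i\mid\eta_i,\dots,\eta_{i-M/3}).$$
This sequence is $M/3$-dependent. By interpolation, $\|\epsilon_i-\check\epsilon_i\|_q$ is negligible for every $q$.

Besides Burkholder's inequality and standard facts on Wick products, we use the following results.

- **(T1)** If $Y_1,Y_2,\dots$ are centered and $1$-dependent and their sum has variance one, its Kolmogorov distance from $N(0,1)$ is $O(\sum\mathbb E|Y_a|^3)$ (Chen and Shao, 2004).
- **(T2)** For positive trace class operators, $|C^{1/2}-D^{1/2}|_F^2\le|C-D|_{\rm tr}$ (Powers and Størmer, 1970).
- **(T3)** A symmetric $d\times d$ matrix $B$ with centered, jointly Gaussian entries satisfies $\mathbb P(|B|_{\rm op}\ge t)\le2d\exp\{-t^2/(2|\mathbb EB^2|_{\rm op})\}$ (Tropp, 2012).
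- **(T4)** An $a$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{a^2t^2/2}$ and $\operatorname{Var}F\le a^2$.

Call a tuple of distinct indices *sparse* if each entry is within distance $M$ of at most one other entry. The four positions of a triple in $\mathcal I$ form a sparse tuple, and so does every subtuple.

**Lemma A.1.** *Suppose that Assumption 3.1 and $H_0$ hold. Let $d\le4$ and $q\ge2$. For each sparse $d$-tuple $\mathbf t$, let $\Theta_{\mathbf t}$ be a $d$-linear map from $\mathbb H^d$ into a fixed Hilbert space, with norm $|\Theta_{\mathbf t}|$. Then*
$$\Big\|\sum_{\mathbf t}\Theta_{\mathbf t}(\epsilon_{t_1},\dots,\epsilon_{t_d})\Big\|_q\lesssim\Big(\sum_{\mathbf t}|\Theta_{\mathbf t}|^2\Big)^{1/2}.$$
*The same holds for $\check\epsilon$.*

*Proof.* It suffices to treat $\check\epsilon$. We use induction on $d$, the case $d=0$ being trivial. The *last cluster* of a tuple consists of its largest entry $t$ and, if there is one, the other entry within distance $M$ of $t$.

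Split the sum into $O(M^2)$ parts according to the ordering of the entries, the shape of the last cluster, and the residue of $t$ modulo $2M+1$. In one part, let $Y_t$ be the sum of the terms with largest entry $t$. The variables in the last cluster are independent of the innovations determining all other factors of $Y_t$ and all earlier $Y_{t'}$.

A bounded linear function of $\check\epsilon_t$ has mean zero. By $H_0$, a bounded bilinear function of $(\epsilon_{t-k},\epsilon_t)$ has mean zero for $k\ge1$, so its mean with $\check\epsilon$ is negligible. Thus the $Y_t$ are martingale differences, up to a total error that is a negligible multiple of $\sum|\Theta_{\mathbf t}|$.

Burkholder's inequality bounds the $q$-norm of their sum by a constant times $(\sum_t\|Y_t\|_q^2)^{1/2}$, up to the same error. Conditionally on the last cluster, the induction hypothesis applies to $Y_t$. ∎

**Lemma A.2.** *Under Assumption 3.1 and $H_0$,*
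$$\mathbb E|T(\hat\epsilon)-T(\epsilon)|\lesssim n^{-1/10}v,\qquad \mathbb E|V(\hat\epsilon)-V(\epsilon)|\lesssim n^{-2/5}v^2 .$$

*Proof.* Write $\hat\epsilon=\epsilon+r$. On a block $I$,
$$r_i=r_i^0+\zeta_I+u_i\zeta_I'.$$
Here $r_i^0$ is deterministic, with $|r_i^0|=O((b/n)^2)=O(b^{-1/2})$. The $u_i$ are bounded scalars, and $\zeta_I,\zeta_I'$ are sums of the errors in $I$ with weights $O(1/b)$. Lemma A.1 gives $\|\zeta_I\|_q+\|\zeta_I'\|_q\lesssim b^{-1/2}$. The second assertion follows by Hölder's inequality.

Expand $T(\epsilon+r)$, and consider the terms with $r$ in $a$ specified positions. For $a=4$, their sum has $L^1$-norm $\lesssim b^{-2}v^2\le n^{-1/10}v$.

For $1\le a\le3$, fix the blocks $\mathbf I=(I_1,\dots,I_a)$ containing these positions, and choose one of the three parts of each factor $r$. Let $\nu_{\mathbf I}(\mathbf t)$ be the number of remaining terms whose factors $\epsilon$ have indices $\mathbf t$. Since three positions determine the fourth,
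$$\nu_{\mathbf I}(\mathbf t)=O(b^{a-1}),\qquad \sum_{\mathbf I,\mathbf t}\nu_{\mathbf I}(\mathbf t)=O(v^2).$$
The variables $\zeta_I,\zeta_I'$ can now be taken outside the sum. They are paired with one another or with a multilinear form in $\epsilon$ that has deterministic coefficients and takes values in $\mathbb R$, $\mathbb H$ or $\mathbb H\otimes\mathbb H$. Hölder's inequality, Lemma A.1 and the Cauchy–Schwarz inequality bound the total $L^1$-norm by
$$\lesssim b^{-a/2}\sum_{\mathbf I}\Big(\sum_{\mathbf t}\nu_{\mathbf I}(\mathbf t)^2\Big)^{1/2}\lesssim b^{-a/2}N^{a/2}b^{(a-1)/2}v\lesssim n^{-1/10}v.\qquad∎$$

**Lemma A.3.** *Let $\kappa$ be as in (1.1).*

*(i) The infimum of $\|w\|^2$ over admissible kernels is $2\kappa$.*

*(ii) For every $\delta>0$ there are kernels $f,g$, with $g=0$ if $s/h\to0$, such that*
$$\mathcal F_1f\ge0,\qquad\mathcal F_2g\ge0,\qquad\int_\Omega\mathcal F_1f=1,\qquad\|f+g\|^2\le\frac1{2\kappa}+\delta .$$

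*(iii) $1.12<\kappa_*\le\pi e/2$.*

*Proof.* By convexity we may restrict (3.1) to functions that are even in each argument. On this subspace of $L^2$, $\mathcal F_1$ and $\mathcal F_2$ are commuting unitary involutions. If $W=\mathcal F_1w$, then $\widehat W=\mathcal F_2w$. Thus $2\kappa$ is the infimum of $\|w\|^2$ over the functions in this subspace satisfying the relevant conditions in (2.6).

Let $\phi(x)=(1-|x|)_+$, and define
$$\mathcal S_Rw(x,y)=\phi(x/R)\phi(y/R)\iint w(x-x'/R,\,y-y'/R)\phi(x')\phi(y')\,dx'dy'.$$
This is a kernel, and it tends to $w$ in $L^2$ as $R\to\infty$. Both $\phi$ and $\hat\phi$ are probability densities with value $1$ at the origin. Hence $\mathcal S_R$ preserves each of the conditions $\mathcal F_1w\ge0$ and $\mathcal F_2w\ge0$. Also, $\mathcal F_1w\ge\mathbf 1_{(1+\delta)\Omega}$ implies $\mathcal F_1\mathcal S_Rw\ge(1-o(1))\mathbf 1_\Omega$. Dilating $W$ slightly, applying $\mathcal S_R$ and rescaling proves (i).

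For (ii), the same approximation shows that it suffices to find $f,g\in L^2$. If $s/h\to0$, take $\mathcal F_1f=\frac12\mathbf 1_\Omega$.

Otherwise, let $\mathcal C$ be the convex set of sums $f+g$ subject to the first three conditions in (ii). Let $u$ be the element of least norm in its closure. Any $w$ satisfying (2.6) has $\langle w,f+g\rangle\ge1$ on $\mathcal C$, so $u\ne0$. By the projection property, $w_0=u/\|u\|^2$ also has $\langle w_0,f+g\rangle\ge1$ on $\mathcal C$.

We may multiply $g$, and the part of $\mathcal F_1f$ outside $\Omega$, by arbitrarily large constants. Therefore $\mathcal F_2w_0\ge0$, and $\mathcal F_1w_0\ge0$ outside $\Omega$. Taking $g=0$ and $\mathcal F_1f$ a density on $\Omega$ gives $\mathcal F_1w_0\ge1$ on $\Omega$. Hence $2\kappa_*\le\|w_0\|^2=\|u\|^{-2}$, which proves (ii).

The upper bound in (iii) follows from $W(\nu,y)=\exp(\frac12-\nu^2-y^2/4)$. For the lower bound, let $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $q=\int(\operatorname{sinc}x)_-^2\,dx<\frac12$. Jensen's inequality on each negative lobe gives
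$$q\ge\pi^{-2}\sum_{j=1,3,5,\dots}(j+\tfrac12)^{-2}>0.06.$$
Every $W$ in (3.1) satisfies
$$2\le\langle\widehat W,\widehat{\mathbf 1_\Omega}\rangle\le\|W\|\,\|(\widehat{\mathbf 1_\Omega})_+\|=\|W\|\sqrt{2\{q^2+(1-q)^2\}}.$$
Thus $\kappa_*\ge\{q^2+(1-q)^2\}^{-1}>1.12$. ∎

## B Proof of Theorem 3.1

Let $\mathcal I'$ consist of the triples in $\mathcal I$ with $k>M$. Their positions are more than $M$ apart. Put
$$\check T=\sum_{\mathcal I'}U_{ijk}(\check\epsilon),\qquad 
V_n=\sum_{\mathcal I'}w\Big(\frac jh,\frac ks\Big)^2\operatorname{tr}(\Gamma_i\Gamma_{i+j})\operatorname{tr}(\Gamma_{i+k}\Gamma_{i+j+k}).$$
Assumption 3.1 gives $V_n\asymp v^2$. Theorem 3.1 follows from (T1) and the next lemma.

**Lemma B.1.** *Under Assumption 3.1 and $H_0$, there is $c>0$ such that the following hold uniformly over (2.3).*

*(i) $\mathbb E|T(\hat\epsilon)-\check T|=O(n^{-c}v)$ and $\mathbb E|V(\hat\epsilon)-V_n|=O(n^{-c}v^2)$. The same bounds hold with $\epsilon$ in place of $\hat\epsilon$.*

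*(ii) $\check T$ is a sum of centered $1$-dependent variables $Y_a$ with $\sum_a\mathbb E|Y_a|^3=O(n^{-c}v^3)$.*

*(iii) $\operatorname{Var}\check T=V_n+O(v^2\ell/L)$ and $\operatorname{Var}\check T\le2V_n+o(1)$.*

*Proof.* Group the summands according to intervals of values of $i$ whose length is a large constant multiple of $L$. This gives $O(n/L)$ centered, $1$-dependent variables. Lemma A.1 gives $\|Y_a\|_3\lesssim\sqrt{Lhs}$. Hence $\sum\mathbb E|Y_a|^3\lesssim v^3\sqrt{L/n}$, which proves (ii).

The triples with $k\le M$ contribute $\lesssim\sqrt{nh}$ to $T(\epsilon)$ in $L^2$, by Lemma A.1. They contribute $\lesssim nh$ to $V(\epsilon)$ in $L^1$. The sum $\sum_{\mathcal I'}U_{ijk}(\check\epsilon)^2$ has mean $V_n$ up to a negligible error. By the same grouping as above, its variance is $O(v^4L/n)$. Together with Lemma A.2, this proves (i).

For (iii), consider the covariance of two summands of $\check T$. It vanishes unless each of the eight positions is within distance $M/3$ of a position of the other summand. In that case the eight variables form four mutually independent pairs. If the two positions in some pair differ, the covariance is negligible by $H_0$.

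Thus only summands with the same set of positions matter, and these are $(i,j,k)$ and $(i,k,j)$. Both have nonzero weight for only $O(n\ell^2)=O(v^2\ell/L)$ triples. This gives the first assertion. The second follows from $(x+y)^2\le2x^2+2y^2$. ∎

## C Proof of Theorem 3.2

Consider any sequence of laws in $\mathcal A_n(h,s,\lambda,K)$. Write $\rho=\rho_{h,s}$ and $\mu=\mathbb ET(\epsilon)$.

**Step 1: the mean.** Set $\epsilon_i=0$ outside $\{1,\dots,n\}$. For $j,k\in\mathbb Z$ put
$$w_{jk}=w(j/h,k/s)\,\mathbf 1\{k\ne0,\ |j|>M,\ |j-k|>M,\ |j+k|>M\}.$$
By symmetry, summing over all $i,j,k\in\mathbb Z$ with these weights gives $4T$.

Let $A_{il}=C_{il}\mathbf 1\{i\ne l\}$ and $\tau_{il}=\operatorname{tr}A_{il}$. By (2.4), both arrays have squared $\ell^2$-norm $O(n\rho^2)$. Wick's formula gives
$$4\mu=\langle A,J_1A\rangle+\langle\tau,J_2\tau\rangle+\langle A,J_3A\rangle,$$
where
$$(J_1A)_{i,i+k}=\sum_jw_{jk}A_{i+j,i+j+k},\qquad (J_2\tau)_{i,i+j}=\sum_kw_{jk}\tau_{i+k,i+j+k},$$
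$$(J_3A)_{i,i+a}=\sum_{j+k=a}w_{jk}A_{i+j,i+k}.$$
These operators are self-adjoint. Their row sums show that their norms are $O(h)$, $O(s)$ and $O(\ell)$, respectively.

Dropping the restrictions on $j$ changes $J_1$ by an operator of norm $O(M)$. For a finitely supported sequence $(a_i)$ in a Hilbert space, Fourier inversion gives
$$\sum_{i,j}w(j/h,y)\langle a_i,a_{i+j}\rangle=h\int_{\mathbb R}\mathcal F_1w(h\theta,y)\Big|\sum_ia_i\mathbf e(i\theta)\Big|^2d\theta.\tag{C.1}$$
Therefore $\langle A,J_1A\rangle\ge(2-o(1))nh\rho^2$. If $s/h\to0$, the other two terms are $o(nh\rho^2)$.

Now suppose that $s/h\to\infty$. Dropping the restrictions on $k$ changes $J_2$ by $O(M)$ in norm. The resulting operator $J_2^0$ is positive semidefinite, because $\mathcal F_2w\ge0$.

The operator $J_3$ acts separately on each antidiagonal. Fix $u$, and put $y_t=A_{t,u-t}\mathbf 1\{|u-2t|>M\}$. Up to an error $O(M)\sum_t|y_t|_F^2$, the corresponding quadratic form is
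$$\sum_{t,t'}w\Big(\frac{t'-t}h,\frac{u-t-t'}s\Big)\langle y_t,y_{t'}\rangle .$$
With $d=\lceil\sqrt{hs}\,\rceil$, compare its coefficient matrix with
$$\frac1d\sum_{z\in\mathbb Z}\mathbf 1\{z\le t,t'<z+d\}\,w\Big(\frac{t'-t}h,\frac{u-2z}s\Big).$$
This matrix is positive semidefinite by (C.1). Both matrices have bandwidth $O(h)$, and their entries differ by $O(h/d+d/s)=o(1)$. Hence $\langle A,J_3A\rangle\ge-o(nh\rho^2)$.

In both regimes we conclude that
$$\mu\ge(\tfrac12-o(1))\,nh\rho^2\ge(1-o(1))\,\lambda\gamma v/\sqrt2.\tag{C.2}$$
Moreover,
$$|J_1A|^2=O(h\mu),\qquad|J_2\tau|^2=O(s\mu),\qquad|J_3A|^2=O(\ell\mu).\tag{C.3}$$
These bounds follow from the operator norms and (C.2), except for the second when $s/h\to\infty$. In that case the argument above also gives $\langle\tau,J_2^0\tau\rangle=O(\mu)$, and we use $|J_2^0\tau|^2\le|J_2^0|_{\rm op}\langle\tau,J_2^0\tau\rangle$.

**Step 2: Wick expansion.** Since $C^{\otimes d}\preceq K^dD^{\otimes d}$, the second moment of a Wick-ordered $d$-linear form is at most $K^d$ times its value under $P_0$. Under $P_0$, Wick ordering does not change a form in distinct indices. Hence Lemma A.1, with $q=2$, holds for Wick-ordered forms under the alternative. In infinite dimension, this and the tensor calculation in Step 3 are justified by projecting the observations onto finitely many coordinates and passing to the limit.

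Expand $T(\epsilon+r)$ in Wick products of the factors $\epsilon$, treating the factors $r$ as coefficients. The terms with two contractions sum to $\mu$.

The terms with no contraction and no factor $r$ form the fourth chaos component $T^{(4)}$ of $T(\epsilon)$. Its variance is $O(v^2)$, by comparison with $P_0$. The other terms with no contraction are $o_{\mathbb P}(v)$, by the proof of Lemma A.2. That proof also gives $V(\hat\epsilon)=V(\epsilon)+o_{\mathbb P}(v^2)$.

The terms with one contraction sum to
$$\tfrac12\{\beta(\epsilon,\epsilon)-\mathbb E\beta(\epsilon,\epsilon)+\beta(\epsilon,r)+\beta(r,\epsilon)+\beta(r,r)\},$$
where
$$\beta(x,y)=\sum_{i\ne l}\big\{\langle(J_1A+J_3A)_{il},x_i\otimes y_l\rangle+(J_2\tau)_{il}\langle x_i,y_l\rangle\big\}.$$
We treat the three parts of $\beta$ separately. By (C.3), each has the form $\sum\beta_{il}(x_i,y_l)$, with bandwidth $O(\omega)$ and $\sum|\beta_{il}|^2=O(hs\mu/\omega)$ for some $\omega\in\{h,s\}$. Therefore
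$$\|\beta(\epsilon,\epsilon)-\mathbb E\beta(\epsilon,\epsilon)\|_2\lesssim\sqrt{L\mu},\qquad 
\mathbb E|\beta(r,r)|\lesssim b^{-1}\sum|\beta_{il}|\lesssim b^{-1}v\sqrt\mu .$$
Decomposing $r$ over blocks as in Lemma A.2 gives
$$\mathbb E|\beta(\epsilon,r)|\lesssim b^{-1/2}\sum_I\Big\{\sum_i\Big(\sum_{l\in I}|\beta_{il}|\Big)^2\Big\}^{1/2}\lesssim b^{-1/2}\sqrt{Nhs\mu}\lesssim b^{-1}v\sqrt\mu,$$
and the same holds for $\beta(r,\epsilon)$.

All these bounds are $o(\mu)$, because $v=O(\mu)$, $L/v\le n^{-\varsigma}$ and $\sqrt v/b\le n^{-1/20}$. Thus
$$T(\hat\epsilon)=\mu(1+o_{\mathbb P}(1))+T^{(4)},\qquad T^{(4)}=O_{\mathbb P}(v),\qquad V(\hat\epsilon)=O_{\mathbb P}(v^2).\tag{C.4}$$

**Step 3: the limit.** Pass to a subsequence along which $nh\rho^2/v$ has a limit. If the limit is infinite, (C.2) and (C.4) give $Q_n\to\infty$ in probability. Otherwise $\rho\to0$, so $|C-D|_F^2=o(n)$.

Let $\Pi$ be the projection onto the first $p$ vectors of an orthonormal basis of $\mathbb H$, acting coordinatewise on $\mathbb H^n$. The Cauchy–Schwarz inequality gives
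$$|C-\Pi C\Pi|_{\rm tr}\le2\{\operatorname{tr}C\cdot\operatorname{tr}((I-\Pi)C)\}^{1/2},$$
and the same bound holds for $D$. Hence
$$|C-D|_{\rm tr}\le\sqrt{np}\,|C-D|_F+O(n)\sup_t\{\operatorname{tr}((I-\Pi)\Gamma(t))\}^{1/2}.$$
Letting $n\to\infty$ and then $p\to\infty$ shows that $|C-D|_{\rm tr}=o(n)$. By (T2), $\Delta=C^{1/2}-D^{1/2}$ satisfies $|\Delta|_F^2=o(n)$.

Realize $\epsilon=C^{1/2}Z$ and $\epsilon^0=D^{1/2}Z$ with the same isonormal process $Z$. Let $F$ be the coefficient tensor of $T$. Then $T^{(4)}-T(\epsilon^0)$ is a fourth order chaos with coefficient tensor $\{(C^{1/2})^{\otimes4}-(D^{1/2})^{\otimes4}\}F$.

Replace one factor at a time and use $C\preceq KD$. The variance is then bounded by a constant times the sum of four terms such as $\langle F,(\Delta^2\otimes D^{\otimes3})F\rangle$. Since $D$ is block diagonal and three positions determine the fourth, this term equals
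$$\sum_{\mathcal I}w_{jk}^2\operatorname{tr}\{(\Delta^2)_{ii}\Gamma_{i+j}\}\operatorname{tr}(\Gamma_{i+k}\Gamma_{i+j+k})=O(hs|\Delta|_F^2)=o(v^2).$$
Also,
$$\mathbb E|V(\epsilon)-V(\epsilon^0)|=O\Big(hs\sum_i\|\epsilon_i-\epsilon_i^0\|_2\Big)=O(hs\sqrt n\,|\Delta|_F)=o(v^2).$$

Applying Appendix B to $\epsilon^0$, we find that $T^{(4)}/\sqrt{V_n}$ is asymptotically standard normal and that $V(\hat\epsilon)/V_n\to1$ in probability. A Riemann sum approximation gives $V_n\sim\gamma^2v^2\|w\|^2/4$. By (C.2),
$$\liminf\mu/\sqrt{V_n}\ge\sqrt2\,\lambda/\|w\|,$$
and the theorem follows from (C.4). ∎

## D Proofs of Theorems 3.3 and 3.4

### D.1 Random covariances on two scales

Throughout this appendix, $\ell/L\to0$. Fix $p$ and $\Pi$ as in Step 3 above, and put
$$\gamma_p^2=\int_0^1|\Pi\Gamma(t)\Pi|_F^4\,dt.$$
Then $\gamma_p\to\gamma$ as $p\to\infty$.

Let $f,g$ be kernels with $\mathcal F_1f\ge0$ and $\mathcal F_2g\ge0$. For every lag $k\ge1$, take $p\times p$ matrices $G_{i,k}$ and scalars $\xi_{i,k}$. Each matrix entry, and $\xi_{i,k}$, is a centered stationary Gaussian sequence in $i$. All these sequences are independent, and
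$$\mathbb E\,G^{aa'}_{i,k}G^{aa'}_{i+j,k}=\frac1vf\Big(\frac jh,\frac ks\Big),\qquad 
\mathbb E\,\xi_{i,k}\xi_{i+j,k}=\frac1vg\Big(\frac kh,\frac js\Big).$$
Note that lag and time shift are interchanged in the second formula.

Regard $G_{i,k}$ as an operator on the range of $\Pi$. Define a self-adjoint operator $B$ on $\mathbb H^n$ by
$$B_{ii}=0,\qquad B_{i,i+k}=G_{i,k}+\xi_{i,k}\Pi.$$
When $|B|_{\rm op}$ is small, let $P_B$ be the centered Gaussian law with covariance $D+DBD$.

One of the two components of $B$ occupies $O(L)$ lags, and its entries are correlated over $O(\ell)$ time steps. We call it *fast*. The other, *slow*, component occupies $O(\ell)$ lags and is correlated over $O(L)$ steps.

Write the components as linear images of independent standard Gaussian vectors. Row sums of the covariance matrices show that these maps, with values measured in $|\cdot|_F$, have norms
$$O(\sqrt{\ell/v})\ \ \text{(fast)},\qquad O(\sqrt{L/v})\ \ \text{(slow)}.\tag{D.1}$$
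Let $\mathcal G$ be the event that both components have operator norm at most $n^{-\varsigma/4}$, and that their Hilbert–Schmidt norms are at most
$$c_0\sqrt{nL/v}\ \ \text{(fast)},\qquad c_0\sqrt{n\ell/v}\ \ \text{(slow)}.\tag{D.2}$$
Here $c_0$ is a sufficiently large constant.

**Lemma D.1.** *We have $\mathbb P(\mathcal G)\to1$. Suppose also that $g=0$ or $s/h\to\infty$, and that*
$$0<\lambda<\frac{\gamma_p^2}{2\sqrt2\,\gamma}\int_\Omega\mathcal F_1f.$$
*Then, for some $K$, $P_B\in\mathcal A_n(h,s,\lambda,K)$ with probability tending to one. The same $K$ works if $f,g,\lambda$ are multiplied by a common positive constant.*

*Proof.* The bounds (D.2) follow from second moments, (D.1) and (T4).

For either component, $\mathbb EB_{it}B_{tl}$ vanishes unless $l=i$ or $t=(i+l)/2$. Thus the row sums of its expected square are $O(L/v)=O(n^{-\varsigma})$. The operator norm bounds follow from (T3).

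Suppose first that $g=0$. Since $\int_{|\theta|\le1/(2h)}\mathbf e(j\theta)\,d\theta=h^{-1}\operatorname{sinc}(j/h)$, expanding (2.2) gives
$$\frac vs\,\mathbb E\rho_{h,s}^2\to\int_0^1|\Gamma(t)\Pi|_F^4\,dt\int_0^1\!\!\int_{\mathbb R}f(x,y)\operatorname{sinc}x\,dx\,dy\ \ge\ \frac{\gamma_p^2}2\int_\Omega\mathcal F_1f.\tag{D.3}$$
The quantity $\rho_{h,s}$ is a seminorm of $B$, bounded by $O(|B|_F/\sqrt n)$. By (T4), its variance is $O(h/(nv))=o(s/v)$. Hence (D.3) also holds in probability without the expectation.

If $s/h\to\infty$, adding the $\xi$-component changes $\rho_{h,s}$ by $O_{\mathbb P}(\sqrt{h/v})=o_{\mathbb P}(\sqrt{s/v})$. This proves the third condition in (2.4).

On $\mathcal G$ we have $D+DBD\preceq2D$ for large $n$. Since each block $C_{il}$ with $i\ne l$ has rank at most $p$, we also have $n^{-1}\sum_{i<l}|C_{il}|_{\rm tr}^2=O(s/v)$. This proves the other two conditions. The second condition in (2.4) is invariant under rescaling $B$, which gives the last assertion. ∎

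Let $\Lambda_n=\mathbb E(dP_B/dP_0\mid\mathcal G)$, where the expectation is over $B$. Define $B'$, $\mathcal G'$ and $\Lambda_n'$ in the same way from a second pair $(f',g')$.

**Lemma D.2.** *As $n\to\infty$,*
$$\mathbb E_{P_0}\Lambda_n\Lambda_n'\to\exp\Big\{\frac{\gamma_p^2}4\langle f+g,f'+g'\rangle\Big\}.$$

*Proof.* Take $B$ and $B'$ independent. The operators $R=D^{1/2}BD^{1/2}$ and $R'=D^{1/2}B'D^{1/2}$ have finite rank. On $\mathcal G\cap\mathcal G'$, a Gaussian integral gives
$$\mathbb E_{P_0}\frac{dP_B}{dP_0}\frac{dP_{B'}}{dP_0}=\det(I-RR')^{-1/2}=e^\Psi,$$
where
$$\Psi=\sum_{q\ge1}\frac{t_q}{2q},\qquad t_q=\operatorname{tr}\{(BDB'D)^q\}.$$
On this event, $|t_q|\le np(cn^{-\varsigma/4})^{2q}$ for a constant $c$. So the terms beyond some fixed $q_0$ sum to $o(1)$. We first find the limit law of $\Psi$, for which the conditioning on $\mathcal G\cap\mathcal G'$ is irrelevant. We then prove uniform integrability.

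**Step 1: the linear term.** We have
$$\frac{t_1}2=\sum_i\sum_{k\ge1}\operatorname{tr}\{B_{i,i+k}\Gamma_{i+k}(B'_{i,i+k})^*\Gamma_i\}.$$
The four combinations of components are uncorrelated. By Riemann sums, the variances of the $(G,G')$ and $(\xi,\xi')$ parts tend to $\gamma_p^2\langle f,f'\rangle/2$ and $\gamma_p^2\langle g,g'\rangle/2$. The mixed parts have variance $O(n\ell^2/v^2)=o(1)$.

Moreover, $t_1$ is a bilinear form in two independent standard Gaussian vectors. By (D.1), its operator norm is $O(L/v)=o(1)$. A singular value decomposition and Lyapunov's theorem give
$$t_1/2\ \Rightarrow\ N\big(0,\ \gamma_p^2\{\langle f,f'\rangle+\langle g,g'\rangle\}/2\big).\tag{D.4}$$

**Step 2: higher terms.** We claim that, for fixed $q\ge2$,
$$|\mathbb Et_q|=O\big((L/v)^{q-2}\big),\qquad \operatorname{Var}t_q=O\big((L/v)^{2q-2}\big).\tag{D.5}$$
Expand $t_q$ as a sum over closed walks with $2q$ edges, belonging alternately to $B$ and $B'$, and apply Wick's formula. Two paired edges belong to the same component of the same matrix and have equal length. Their left endpoints differ by at most the correlation range of that component. Each pair contributes $O(1/v)$. The pairing, the components and the directions of the edges can be chosen in boundedly many ways, so we fix them.

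For the mean, a walk is determined by its starting point and the lengths of its $q$ pairs. If some pair is slow, there are $O(n\ell L^{q-1})$ walks.

If all pairs are fast, choose one of them. An odd number of edges lies between its two edges, so some other pair has exactly one edge there. The displacement between the two chosen edges is $O(\ell)$. It is also a linear function of the lengths, in which the length of that other pair has coefficient $\pm1$. Given the remaining lengths, this length therefore has $O(\ell)$ possible values.

The count is again $O(n\ell L^{q-1})$. Multiplying by $v^{-q}$ and using $v^2=n\ell L$ proves the first bound. The gain from a crossing of pairs is the mechanism behind intrinsic freeness (Bandeira et al., 2023).

For the variance there are two walks and $2q$ pairs, at least one of which connects the walks. The number of connecting pairs is even. Choose one connecting pair. Its length is determined by the other lengths, because the first walk is closed. It also fixes the position of the second walk up to its correlation range.

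If a fast connecting pair can be chosen, there are $O(n\cdot\ell\cdot L^{2q-1})$ configurations. Otherwise at least two connecting pairs are slow, and there are $O(n\cdot L\cdot\ell L^{2q-2})$. Multiplying by $v^{-2q}$ proves the second bound.

It remains to compute $\mathbb Et_2$, in which opposite edges are paired. If the two edges of a pair point in the same direction, all four edges have equal length. Such walks contribute $O(nL/v^2)=o(1)$. The remaining walks are the parallelograms
$$i,\quad i+k,\quad i+j+k,\quad i+j,\qquad j,k\ne0.$$
If both pairs are fast, or both are slow, then $|j|,|k|=O(\ell)$ and the contribution is $O(\ell/L)$.

If the pairs belong to $G$ and $\xi'$, a parallelogram contributes
$$v^{-2}f\Big(\frac jh,\frac ks\Big)g'\Big(\frac jh,\frac ks\Big)\operatorname{tr}(\Pi\Gamma_i\Pi\Gamma_{i+j})\operatorname{tr}(\Pi\Gamma_{i+k}\Pi\Gamma_{i+j+k}).$$
The case of $\xi$ and $G'$ is symmetric. Hence
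$$\mathbb Et_2\to\gamma_p^2\{\langle f,g'\rangle+\langle g,f'\rangle\}.\tag{D.6}$$

By (D.4)–(D.6), $\Psi$ converges in distribution to a normal variable. Its mean plus half its variance equals $\gamma_p^2\langle f+g,f'+g'\rangle/4$.

**Step 3: uniform integrability.** Let $Y_F$ and $Y_S$ be the standard Gaussian vectors generating the fast and slow components of both matrices. In these coordinates, $\mathcal G\cap\mathcal G'$ is a product of two symmetric convex sets. Expand each $t_q$ into $4^q$ traces of products of components. Let $\Psi_1$ be the part of $\Psi$ formed by products with exactly one slow factor.

On $\mathcal G\cap\mathcal G'$, differentiate one of these traces with respect to one factor. The Hilbert–Schmidt norm of the derivative is at most $c(cn^{-\varsigma/4})^{2q-2}$ times that of any one remaining factor. By (D.1) and (D.2), differentiation in a fast factor therefore costs a further
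$$O\big(\sqrt{\ell/v}\,\sqrt{nL/v}\big)=O(1).$$
Differentiation in a slow factor costs $O(\sqrt{L/v}\,\sqrt{n\ell/v})=O(1)$, provided that another slow factor is present. Summing over $q$, we see that $\Psi-\Psi_1$ is $O(1)$-Lipschitz in $(Y_F,Y_S)$. For fixed $Y_S$, the function $\Psi_1$ is odd and $O(1)$-Lipschitz in $Y_F$.

Extend these functions to the whole space with the same Lipschitz constants, taking an odd extension of $\Psi_1$. By (T4), all exponential moments of $\Psi_1$ are bounded. Since $\Psi$ is tight, so is $\Psi-\Psi_1$. By (T4), the extension of $\Psi-\Psi_1$ then has bounded mean and bounded exponential moments.

The Cauchy–Schwarz inequality gives $\mathbb E(e^{2\Psi}\mid\mathcal G\cap\mathcal G')=O(1)$, which completes the proof. ∎

### D.2 Proof of Theorem 3.3

Part (i) is Lemma A.3(i). For (ii), put $\mu_0=\lambda/\sqrt\kappa$ and fix a small $\eta>0$.

Take $p$ large, and multiply a pair from Lemma A.3(ii) by a constant slightly larger than $2\sqrt2\,\lambda\gamma/\gamma_p^2$. Then Lemma D.1 applies, and we can arrange that
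$$\sigma:=\gamma_p\|f+g\|/2\le\mu_0+\eta.$$
Lemma D.2 gives $\mathbb E_{P_0}\Lambda_n^2\to e^{\sigma^2}$.

We show that $Q_n$ accounts for almost all of this second moment, as in small subgraph conditioning (Janson, 1995). Choose an admissible kernel with $\mu_1:=\sqrt2\lambda/\|w\|\in[\mu_0-\eta,\mu_0]$. Put
$$\psi_a(x)=\min\{\exp(\mu_1x-\mu_1^2/2),\,a\},$$
and let $Z\sim N(0,1)$. The function $\psi_a$ is bounded, continuous and increasing. Theorem 3.2, applied at every level, and Lemma D.1 therefore give
$$\liminf\mathbb E_{P_0}\Lambda_n\psi_a(Q_n)\ge\mathbb E\psi_a(Z+\mu_1).$$
By Theorem 3.1,
$$\limsup\mathbb E_{P_0}\{\Lambda_n-\psi_a(Q_n)\}^2\le e^{\sigma^2}-2\mathbb E\psi_a(Z+\mu_1)+\mathbb E\psi_a(Z)^2.$$
The right-hand side tends to $e^{\sigma^2}-e^{\mu_1^2}$ as $a\to\infty$.

Let $c=\exp(\mu_1z_{1-\alpha}-\mu_1^2/2)$. Every test satisfies $\varphi_n\psi_a(Q_n)\le c\varphi_n+(\psi_a(Q_n)-c)_+$, and
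$$c\alpha+\mathbb E\big(e^{\mu_1Z-\mu_1^2/2}-c\big)_+=\Phi(\mu_1-z_{1-\alpha}).$$
It follows that
$$\limsup\mathbb E_{P_0}\Lambda_n\varphi_n\le\Phi(\mu_0-z_{1-\alpha})+\big(e^{(\mu_0+\eta)^2}-e^{(\mu_0-\eta)^2}\big)^{1/2}.$$
By Lemma D.1, the left-hand side bounds the limiting worst-case power. Choosing $\eta$ small proves the theorem. ∎

### D.3 Proof of Theorem 3.4

Use the construction above with $(h,s)=(\ell,L)$ and $\gamma_p>0$. Let
$$g(x,y)=\theta\phi(x)\phi(y),\qquad f(x,y)=g(x,y)\min\{1,(|y|/c-1)_+\},$$
where $\phi(x)=(1-|x|)_+$. Both $\mathcal F_2g$ and $\mathcal F_1f$ are nonnegative. The pair $(0,g)$ yields property (i), and the pair $(f,0)$ yields property (ii).

Fix $\theta$ large. For all small $c$, Lemma D.1 places the law generated by $(f,0)$ in $\mathcal A_n(\ell,L,\lambda,K)$ with probability tending to one. For $(0,g)$, the calculation and concentration argument leading to (D.3) give, in probability,
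$$\frac v\ell\,\rho_{L,\ell}^2\to\frac\theta2\int_0^1|\Gamma(t)\Pi\Gamma(t)|_F^2\,dt\int\phi(y)\operatorname{sinc}y\,dy>0.$$
Since $\ell/v=\sqrt{\ell/(nL)}$, this law lies in $\mathcal A_n(L,\ell,\lambda,K)$ with probability tending to one, for large $\theta$ and $K$.

Let $\Lambda_n$ and $\Lambda_n'$ be the two likelihood ratios. Lemma D.2 gives
$$\mathbb E_{P_0}(\Lambda_n-\Lambda_n')^2\to e^{\gamma_p^2\|g\|^2/4}-2e^{\gamma_p^2\langle f,g\rangle/4}+e^{\gamma_p^2\|f\|^2/4}.$$
As $c\to0$, we have $f\to g$ in $L^2$, so this limit tends to zero.

Finally, condition each prior on membership of its class. This changes each mixture by $o(1)$ in total variation, and (iii) follows for small $c$. ∎

## E Proof of Theorem 4.1

We use the preceding results with $\varsigma/2$ in place of $\varsigma$. They also apply when $s/h$ alternates between the two regimes, by passing to subsequences.

Under $H_0$, let $c$ be as in Lemma B.1. If $\operatorname{Var}\check T\le n^{-c/2}v^2$, apply Chebyshev's inequality. Otherwise apply (T1). Since $\operatorname{Var}\check T\le2V_n+o(1)$, in both cases
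$$\mathbb P\big(\check T>3\sqrt{V_n\log\log n}\big)\le(\log n)^{-9/4+o(1)}+O(n^{-c/4}),$$
uniformly over $\mathcal D_n^2$. There are $O(\log^2n)$ pairs. A union bound and Lemma B.1(i) prove the assertion under $H_0$.

For $h'\le h$ and $s'\ge s$, we have $\rho_{h',s'}\ge\rho_{h,s}$. Therefore
$$\mathcal A_n(h,s,\lambda,K)\subset\mathcal A_n\big(h',s',\lambda\sqrt{sh'/(s'h)},K\big).\tag{E.1}$$

Let $u_n\to\infty$ slowly, with $u_n\le\log n$. There are $h',s'\in\mathcal D_n$ such that
$$h/2\le h'\le h,\qquad s\le s'\le2u_ns,\qquad \min(h',s')/\max(h',s')\to0.$$
Indeed, take $s'\asymp u_ns$ when $s/h\in[u_n^{-1/2},u_n^{1/2}]$, and $s'\asymp s$ otherwise.

Suppose that $\lambda_n/\sqrt{u_n}\to\infty$. By (E.1), (C.2) and (C.4), $Q_n(h',s')$ exceeds any threshold of order $o(\lambda_n/\sqrt{u_n})$ with probability tending to one, uniformly over $\mathcal A_n(h,s,\lambda_n,K)$. This proves the power assertion in (i). Together with Theorem 3.1, it proves (ii).

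For (iii), choose $u_n$ so that $\lambda_n\sqrt{u_n}\to0$. As above, choose $s'\in[s/u_n,s]$ with $\min(h,s')/\max(h,s')\to0$. Apply Appendix D at the scales $(h,s')$, with $f=\theta\phi(x)\phi(y)$, $g=0$ and $\gamma_p>0$.

By Lemma D.1 and (E.1), the resulting law lies in $\mathcal A_n(h,s,\lambda_n,K)$ with probability tending to one, where $K$ does not depend on $\theta$. By Lemma D.2, the limiting total variation distance between the mixture and $P_0$ is $O(\theta)$ as $\theta\to0$. This proves (iii). ∎
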